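# Optimal Preconditioners Composed of Diagonal Scalings and Shifted Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Dirichlet diffusion problem on a cubic grid with $N^d$ nodes ($d\ge2$, $N$ a power of two), with an arbitrary coefficient between $1$ and $R$. Chebyshev iteration, preconditioned by the Laplacian, halves the error with $O(\sqrt R)$ fast solves. We determine the worst-case number of solves needed when they may be shifted and combined in a linear recurrence with arbitrary diagonal coefficients. The scalings and the amplification of errors are required to be polynomially bounded in $NR$. Up to powers of $\log(NR)$, the answer is $\min(\sqrt R,N)^{1-1/d}$. For $R\le N^2$ this is $R^{1/4}$ in two dimensions and $R^{1/3}$ in three. Without the stability requirement, a power of $\log(NR)$ suffices. The upper bounds are existence results: we give no inexpensive way to find the scalings.

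## 1. Introduction.

Fast solvers for the Laplacian have long served as preconditioners for diffusion equations $-\nabla\cdot\rho\nabla u=f$. Examples range from the method of Concus and Golub [2] to the Fourier methods of computational micromechanics [3,11,18]. Such a preconditioner has one strength and one weakness:

1.) The condition number is bounded independently of the mesh size.

2.) The bound is the contrast $\max\rho/\min\rho$, which may be enormous.

Greenbaum and Rodrigue [7, Section 4.3] asked whether a simple modification of the Laplacian $\Delta$ could remove the weakness. They searched numerically for the best preconditioner $D\Delta D$ with $D$ diagonal. Following their approach, we fix a form of preconditioner and ask what its best entries can achieve, regardless of the cost of finding them. Our form allows any number of solves and scalings.

Let $d\ge2$, let $N\ge4$ be a power of two, and put $\Omega=\{0,\dots,N-1\}^d$ and $n=N^d$. Vectors on $\Omega$ are extended by zero to $\mathbb Z^d$. The matrix $A$ is defined by

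$$u^TAu=\sum_{e=\{x,y\}}\rho_e\,(u(x)-u(y))^2,\qquad 1\le\rho_e\le R,$$

where the sum is over the edges of $\mathbb Z^d$. Unit weights give $\Delta$. Thus $\Delta\preceq A\preceq R\Delta$, and the spectrum of $A$ lies in $[N^{-2},4dR]$.

Our upper bounds hold for all such weights. In our lower bounds the coefficient equals $1$ or $R$ on each mesh cell, and $\rho_e$ is its mean over the $2^{d-1}$ cells containing $e$. For $d=2$ this gives the usual linear finite element matrix.

We write

$$L=\log_2(NR),\qquad \mu=\min(\sqrt R,N).$$

Positive constants $c,C$ depend only on $d$ and may change from line to line. Distances $|x-y|$ between nodes use the maximum norm, and a cube of side $a$ has $a^d$ nodes. The norm $\|\cdot\|$ is the 2-norm. For symmetric positive definite $B$, $\kappa(BA)$ is the ratio of the extreme eigenvalues of $BA$.

**Definition.** A *recurrence* with $m$ steps computes $Bb$ from $b$ by

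$$w_k=E_kb+\sum_{j<k}D_{kj}v_j,\qquad v_k=G_kw_k\quad(1\le k\le m),\qquad Bb=D_0b+\sum_kF_kv_k. \tag{1.1}$$

The matrices $D_0,D_{kj},E_k,F_k$ are diagonal. Each $G_k$ has norm at most $1$. It is either a multiple of $(\Delta+s_kI)^{-1}$ with $s_k\ge0$, or a matrix with the sparsity pattern of $A$. All these matrices may depend on $A$, but not on $b$. The recurrence has $t$ *stages* if its steps form $t$ consecutive groups and each step uses only results from earlier groups.

A fast solver handles a shift at no extra cost, and the steps of one stage can run in parallel. When all the diagonal matrices are multiples of $I$, (1.1) includes the Chebyshev polynomial in $\Delta^{-1}A$, which gives $\kappa(BA)=O(1+R/m^2)$.

In block notation, with $G=\operatorname{diag}(G_k)$,

$$B=D_0+FG(I-DG)^{-1}E.$$

For $B\ne0$ we define the *stability constant* as

$$\sigma=\max\{\|D\|,\ \|(I-DG)^{-1}\|,\ \|E\|\|F\|/\|B\|\}\ge1.$$

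The following lemma shows that $O(\log\sigma)$ extra digits in the solves suffice to reproduce $B$.

**Lemma 1.** Let $\tilde B$ result from replacing each $G_k$ by a matrix $\tilde G_k$ with $\|\tilde G_k-G_k\|\le\delta\le1/(2\sigma^2)$. Then $\|\tilde B-B\|\le4\sigma^4\delta\|B\|$.

Proof: Put $Y=(I-DG)^{-1}$ and $\tilde Y=(I-D\tilde G)^{-1}$. Then $\tilde Y-Y=YD(\tilde G-G)\tilde Y$, so $\|\tilde Y\|\le2\sigma$. Hence $\|\tilde G\tilde Y-GY\|\le2\sigma\delta+2\sigma^3\delta$. Multiply by $\|E\|\|F\|\le\sigma\|B\|$. □

Our main result, Theorem 4, concerns recurrences with $\sigma$ bounded by a fixed power of $NR$. Up to powers of $L$, the best condition number for the worst coefficient is

$$1+\frac{R}{t^2\,m^{2/(d-1)}},$$

provided $t$ exceeds a power of $L$ and $CLtm^{1/(d-1)}\le N$. Thus $m$ successive solves can gain about $m^4$ in two dimensions and $m^3$ in three, and no more, where the Chebyshev polynomial gains $m^2$. The number of steps needed to reach condition number $2$ is $\mu^{1-1/d}$, again up to powers of $L$.

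## 2. Theoretical Results.

For smooth coefficients, Concus and Golub [2] scaled by $\rho^{1/2}$ and used a shifted Laplacian. For piecewise constant coefficients with a jump, Greenbaum [6] showed that the advantage of a single diagonal scaling disappears as the mesh is refined. The eigenvalues of $\Delta^{-1}A$ are related to the values of $\rho$ in [4]. The accelerated Fourier methods [3,18] have iteration bounds of order $\sqrt R$. We know of no earlier bound with a smaller exponent for methods of this kind and arbitrary coefficients.

Dependence on $R$ can be removed under geometric assumptions on the medium, as in [5]. It can also be removed by allowing sparse factors with unrestricted patterns [8]. The question here is what can be done with the Laplacian and diagonal matrices.

The most immediate generalization of $D\Delta D$ is to add the inverses of several such matrices. In the worst case this accomplishes almost nothing.

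**Theorem 1.** Let the coefficient be $R$ on one cell with all its corners in $\Omega$, and $1$ elsewhere. Let $B=\sum_kD_k(\Delta+s_kI)^{-1}D_k$ be positive definite, with $D_k$ real diagonal and $s_k\ge0$. Whatever the number of terms, $\kappa(BA)\ge cR/\log N$ for $d=2$, and $\kappa(BA)\ge cR$ for $d\ge3$.

Proof: Scale so that $\lambda_{\max}(BA)=1$. Let $\{x,y\}$ be an edge of the cell and put $f=e_x-e_y$. Then

$$\sum_k\frac{(D_k)_{xx}^2}{4d+s_k}\le f^TBf\le f^TA^{-1}f\le\frac{2^{d-1}}R.$$

Put $\gamma=\max\{1,(\Delta^{-1})_{xx}\}$. The standard Green function bounds give $\gamma\le C\log N$ for $d=2$ and $\gamma\le C$ for $d\ge3$. Considering $s\le1$ and $s\ge1$ separately gives $((\Delta+sI)^{-1})_{xx}\le(4d+1)\gamma/(4d+s)$. Hence $B_{xx}\le C\gamma/R$.

The indicator of the corners of the cell has energy $d2^d$, so $(A^{-1})_{xx}\ge1/(d2^d)$. Therefore $\lambda_{\min}(BA)\le B_{xx}/(A^{-1})_{xx}\le C\gamma/R$. □

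For general recurrences the decisive issue is how much information a solve can carry over a given distance. The limits that locality places on iterative methods are familiar; see Rüde [12]. The closest precedent for our exponents comes from parallel computing. Miller and Stout [10] balanced speed against bandwidth on a pyramid computer and obtained fourth-root bounds for labeling the components of an image. We use the same balance. For the upper bound we must also show that every diffusion problem requires little enough communication.

Two standard tools will be needed.

**Theorem (Tropp [16]).** Let $X$ be a sum of independent positive semidefinite random matrices of order $n$, each of norm at most $r$. Let $\beta_-$ and $\beta_+$ be the extreme eigenvalues of $\mathbb EX$. Then

$$\Pr\{\lambda_{\min}(X)\le\beta_-/2\}\le ne^{-\beta_-/(8r)},\qquad \Pr\{\lambda_{\max}(X)\ge2\beta_+\}\le ne^{-\beta_+/(3r)}.$$

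For $n=1$ this is Chernoff's inequality, in which $\beta_+$ may be any upper bound on the mean. The second tool is the argument of Combes and Thomas [1].

**Lemma 2.** Let $H$ be symmetric and block tridiagonal, with off-diagonal blocks $-I$. Suppose $H\succeq\eta^2I$, where $0<\eta\le1$. The part of $H^{-1}$ in block rows $i\ge p+r$ and block columns $j\le p$ has norm at most $2\|H^{-1}\|e^{-\eta r/2}$.

Proof: Let $W=\operatorname{diag}(e^{\eta i/2}I)$. The symmetric part of $WHW^{-1}$ differs from $H$ by at most $2(\cosh(\eta/2)-1)\le\eta^2/2$ in norm. Hence $\|WH^{-1}W^{-1}\|\le2\|H^{-1}\|$. Now undo the scaling on the indicated rows and columns. □

## 3. Lower Bounds for Stable Recurrences.

### 3.1. The Effect of a Single Step.

Let $\chi_p$ be the diagonal projection onto the nodes with $x_1\le p$.

**Lemma 3.** Let $0<\eta\le1$ and let $\ell\ge1$ be an integer. For every step, the block $(I-\chi_{p+\ell})G_k\chi_p$ is within $2e^{-\eta\ell/2}$ in norm of a block of rank at most $(\eta N)^{d-1}$.

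Proof: If $G_k$ has the pattern of $A$, the block is zero. Otherwise take the sine transform in $x_2,\dots,x_d$. It commutes with the projections and splits $\Delta+sI$ into the matrices $\operatorname{tridiag}(-1,2+\lambda+s,-1)$, where

$$\lambda=\sum_{i=2}^d4\sin^2\frac{\pi j_i}{2(N+1)}\ge\max_i(j_i/N)^2,\qquad1\le j_i\le N.$$

At most $(\eta N)^{d-1}$ modes have $\lambda<\eta^2$. Each contributes rank at most one, as an off-diagonal block of the inverse of a tridiagonal matrix. Lemma 2 bounds the contribution of the other modes. □

### 3.2. A Medium with Parallel Fibers.

**Theorem 2.** There is a constant $C_1$ with the following property. Let $m\ge t\ge1$ and $\sigma\ge1$, and suppose

$$\Lambda:=C_1\,t\,m^{1/(d-1)}\log(\sigma NR)\le N.$$

Then there is a coefficient with values $1$ and $R$ for which every recurrence with at most $m$ steps, at most $t$ stages, and stability constant at most $\sigma$ satisfies:

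(a) If $B$ is symmetric positive definite, then $\kappa(BA)\ge R/\Lambda^2$.

(b) If $\Lambda<\sqrt R/3$, then $\|I-BA\|_A>1/2$, whether or not $B$ is symmetric.

Proof: Set

$$\delta=(\sigma NR)^{-C_2},\qquad\eta=\tfrac14m^{-1/(d-1)},\qquad\ell=\lceil2\eta^{-1}\ln(2/\delta)\rceil,\qquad\ell_*=t\ell+1.$$

The constant $C_2$ is fixed below. We then take $C_1$ so large that $\ell_*$ is a small fraction of $\Lambda$. In particular $\ell_*\le N-1$.

Let the coefficient be $R$ on the fibers

$$[0,\ell_*]\times\prod_{i=2}^d[j_i,j_i+1],\qquad j_i\in\{0,2,\dots,N-2\},$$

and $1$ elsewhere. There are $(N/2)^{d-1}$ fibers, with disjoint node sets. Call $(0,j_2,\dots,j_d)$ the left end of a fiber.

We may assume $\|B\|\|B^{-1}\|\le3R\,\kappa(A)$. In (a) this holds unless $\kappa(BA)>R$, in which case there is nothing to prove. In (b) it holds if the conclusion fails.

For a step $k$ in stage $i$, use Lemma 3 to choose $\tilde G_k$ within $\delta$ of $G_k$ so that $(I-\chi_{i\ell})\tilde G_k\chi_{(i-1)\ell}$ has rank at most $(\eta N)^{d-1}$. Since $\kappa(A)\le4dRN^2$, Lemma 1 allows us to fix $C_2$ so that

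$$\|(\tilde B-B)b\|_A\le R^{-1/2}\|Bb\|_A\qquad\text{for all }b. \tag{3.1}$$

Run the perturbed recurrence on vectors $b$ supported at the left ends. For each step $k$, in its stage $i$, impose

$$(I-\chi_{i\ell})\tilde G_k\chi_{(i-1)\ell}\,w_k=0.$$

These amount to at most $m(\eta N)^{d-1}=(N/4)^{d-1}$ homogeneous linear conditions on $b$. This is fewer than the number of fibers, so some $b\ne0$ satisfies them. Diagonal matrices do not enlarge supports. By induction, the results of stage $i$ vanish for $x_1>i\ell$. Hence $u=\tilde Bb$ vanishes on the plane $x_1=\ell_*$.

Each left end is joined to this plane by its own path of $\ell_*$ edges of weight at least $R/2^{d-1}$. The Cauchy–Schwarz inequality gives

$$|b^Tu|\le C(\ell_*/R)^{1/2}\|b\|\,\|u\|_A.$$

Next, let $y$ be constant on each fiber, equal to $b$ at its left end, and zero elsewhere. It varies only across edges of weight $1$, so $\|y\|_A^2\le4d\|y\|^2\le C\ell_*\|b\|^2$. Since $b^Ty=\|b\|^2$, we get $\|b\|\le C\ell_*^{1/2}\|b\|_{A^{-1}}$. Combining these estimates with (3.1) gives

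$$|b^TBb|\le\frac{\Lambda}{\sqrt R}\,\|b\|_{A^{-1}}\|Bb\|_A. \tag{3.2}$$

If $B$ is symmetric positive definite, then

$$\|Bb\|_A^2\le\lambda_{\max}(BA)\,b^TBb,\qquad\|b\|_{A^{-1}}^2\le b^TBb/\lambda_{\min}(BA),$$

and (a) follows from (3.2). If $\|I-BA\|_A\le1/2$, then $b^TBb\ge\frac12\|b\|_{A^{-1}}^2$ and $\|Bb\|_A\le\frac32\|b\|_{A^{-1}}$. Now (3.2) forces $\Lambda\ge\sqrt R/3$, which proves (b). □

### 3.3. Steps with the Sparsity Pattern of Multigrid.

Fix $\gamma\ge1$. Consider matrices $\sum_{l=0}^{\log_2N}P_lQ_l^T$, where the columns of $P_l$ and $Q_l$ are indexed by $\Omega\cap2^l\mathbb Z^d$. Each column is supported within distance $\gamma2^l$ of its node, and the entries are otherwise arbitrary. This form includes hierarchical basis preconditioners. It also includes V-cycles with standard coarsening, bounded stencils, and a bounded number of explicit local smoothing steps.

The $l$th term contributes to the block in Lemma 3 only if $2\gamma2^l>\ell$. It then does so through at most $(2\gamma+1)(N/2^l)^{d-1}$ columns. The block therefore has rank at most $C_\gamma(N/\ell)^{d-1}$. In the preceding proof this is at most $(\eta N)^{d-1}$ once $C_2$ is large enough. So Theorem 2 remains true when such matrices are also allowed as steps, with $C_1$ depending on $\gamma$.

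## 4. Recurrences That Attain the Bound.

We first construct an auxiliary preconditioner $ZZ^T$ and show that few columns of $Z$ with large support can meet any one cube. We then apply $ZZ^T$ by passing short messages between nodes. Finally, we let shifted solves deliver the messages.

### 4.1. A Preconditioner of the Form $ZZ^T$.

Let $\Theta$ be the set of powers of two in $[1/(8dR),N^2]$. For $\theta\in\Theta$ and $j\in\Omega$, put

$$g=g_{\theta,j}=(I+\theta A)^{-1}e_j.$$

Since $I+\theta A$ is an M-matrix with row sums at least $1$,

$$g_{\theta,j}\ge0,\qquad\sum_jg_{\theta,j}(x)\le1\quad\text{for all }x. \tag{4.1}$$

Let $\nu$ be the least integer with $2^{-\nu}n|\Theta|\le1/20$. Both $\nu$ and $|\Theta|$ are at most $CL$. For $\tau=2^{-1},\dots,2^{-\nu}$, define

$$z=z_{\theta,\tau,j}=\min\{(g-\tau)_+,\tau\},\qquad U_z=\{x:g(x)>\tau/2\}.$$

We call $z$ a *layer* with *pole* $j$. Its support is $\{g>\tau\}\subset U_z$. A dyadic decomposition of potentials by level sets appears in Schild, Rao and Srivastava [13], and the sampling below follows Spielman and Srivastava [14].

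**Lemma 4.** There is a matrix $Z$, whose columns are multiples of selected nonzero layers, such that

$$cL^{-3}A^{-1}\preceq ZZ^T\preceq A^{-1}$$

and each node belongs to $U_z$ for at most $\omega=CL^4$ selected layers.

Proof: For each eigenvalue $\lambda$ of $A$, some $\theta\in\Theta$ has $1/2<\theta\lambda\le1$. Therefore

$$\sum_{\theta,j}\theta\,gg^T=\sum_\theta\theta(I+\theta A)^{-2}\succeq\tfrac15A^{-1}. \tag{4.2}$$

Let $\phi$ be nondecreasing and 1-Lipschitz on $[0,1]$, with $\phi(0)=0$. Comparing edge by edge gives

$$\theta\,\phi(g)^TA\phi(g)\le\theta\,\phi(g)^TAg=\phi(g)^T(e_j-g)\le\max\phi.$$

Thus $\theta\|z\|_A^2\le\tau$. The remainder $r=g-\sum_\tau z=\min(g,2^{-\nu})$ likewise satisfies $\theta\|r\|_A^2\le2^{-\nu}$, and so $\sum_{\theta,j}\theta rr^T\preceq\frac1{20}A^{-1}$. Since $gg^T\preceq2\nu\sum_\tau zz^T+2rr^T$, (4.2) gives the left inequality in

$$\frac1{10\nu}A^{-1}\preceq\sum_{\theta,\tau,j}\theta\,zz^T\preceq2\nu|\Theta|\,A^{-1}. \tag{4.3}$$

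For the right inequality, fix $\theta$ and $\tau$. By (4.1), at most $2/\tau$ of these layers are nonzero at an end of any given edge. Hence, for all real $a_j$,

$$\theta\Big\|\sum_ja_jz_{\theta,\tau,j}\Big\|_A^2\le\frac2\tau\sum_ja_j^2\,\theta\|z_{\theta,\tau,j}\|_A^2\le2\sum_ja_j^2.$$

Equivalently, $\sum_j\theta zz^T\preceq2A^{-1}$. Now sum over $\theta$ and $\tau$.

Select each layer independently with probability $p_\tau=\min(1,C_3L^2\tau)$, and give it weight $\theta/p_\tau$. After multiplication on both sides by $A^{1/2}$, a term with $p_\tau<1$ has norm at most $1/(C_3L^2)$. The terms with $p_\tau=1$ are deterministic and can be split into pieces of this size. For large $C_3$, Tropp's theorem shows that the sampled sum satisfies (4.3) within factors of two, with probability at least $3/4$.

By (4.1), a given node lies in at most $2/\tau$ sets $U_z$ for each $\theta,\tau$. The expected number of selected sets containing it is therefore at most $2C_3L^2\nu|\Theta|$. By Chernoff's inequality, all these numbers are at most $CL^4$ with probability at least $3/4$. Take an outcome with both properties, discard zero layers, and divide the sampled sum by $4\nu|\Theta|$. □

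### 4.2. The Supports of the Columns of $Z$.

The next lemma says that a long level set cannot be too thin. It is the source of the power of $R$ in the upper bound. The proof is a discrete energy-growth argument in the tradition of Carleman's method [15]. The same power of the contrast occurs in the dimension estimates of Li and Wang [9].

**Lemma 5.** The support of a nonzero layer $z$ is connected and contains its pole $j$. Let $x$ be in the support, and let $a$ be a positive integer with $a<|x-j|$. Then the number $V$ of nodes of $U_z$ within distance $a$ of $x$ satisfies

$$V\ge\frac{c\,a^d}{\min(a,L\sqrt R)^{d-1}}.$$

Proof: At a node $y\ne j$ with $g(y)>0$ we have $(Ag)(y)=-g(y)/\theta<0$, so $y$ is not a local maximum. Hence every component of $\{g>\tau\}$ contains $j$. This proves the first assertion, and a path from $x$ to $j$ shows that $V\ge a$.

Put $u=(g-\tau/2)_+$. At nodes $y\ne j$ with $u(y)>0$ we have $(Au)(y)\le(Ag)(y)<0$. Also $0\le u\le1$ and $u(x)>\tau/2$.

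Tile $\mathbb Z^d$ by cubes of side $p\ge2$. Let $Q_0$ be the tile containing $x$, and obtain $Q_i$ from $Q_{i-1}$ by adding the surrounding ring of tiles. For $1\le i\le\lfloor a/p\rfloor-1$, the cube $Q_i$ lies within distance $a$ of $x$ and does not contain $j$. Call the $i$th ring *good* if $u$ vanishes on at least half of each of its tiles. At most $2V/p^d$ of these rings are not good.

Let $\mathcal E_i$ be the energy of $u$ on the edges with both ends in $Q_i$. Poincaré's inequality on a tile bounds the sum of the squared deviations from the mean by $p^2/4$ times the sum of the squared edge differences. If $u$ vanishes on half the tile, the first sum is at least $\frac12\sum u^2$. Since $\rho_e\ge1$, a good ring satisfies

$$\sum_{\text{ring}}u^2\le\tfrac12p^2(\mathcal E_i-\mathcal E_{i-1}). \tag{4.4}$$

Let $\phi$ equal $1$ at distance at most $1$ from $Q_{i-1}$, equal $0$ at distance at least $p$, and be linear in that distance in between. It varies only on edges inside the ring, and by at most $2/p$ on each. Write $\nabla$ for the difference across an edge and a bar for the mean of the two end values. Then

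$$0\ge(\phi u)^TAu=\sum_e\rho_e\,\bar\phi\,(\nabla u)^2+\sum_e\rho_e\,\bar u\,\nabla\phi\,\nabla u.$$

The first sum is at least $\mathcal E_{i-1}$. For a good ring, the Cauchy–Schwarz inequality and (4.4) give

$$\mathcal E_{i-1}\le\frac2p(\mathcal E_i-\mathcal E_{i-1})^{1/2}\Big(dR\sum_{\text{ring}}u^2\Big)^{1/2}\le\sqrt{2dR}\,(\mathcal E_i-\mathcal E_{i-1}).$$

Each good ring therefore multiplies the energy by at least $1+(2dR)^{-1/2}$.

For the first good ring, $Q_i$ contains a path of length at most $dN$ from $x$ to a zero of $u$, so $\mathcal E_i\ge\tau^2/(4dN)\ge e^{-CL}$. The total energy is at most $4dRn$. Thus there are at most $CL\sqrt R$ good rings. Counting all rings, we obtain

$$a/p\le H+2V/p^d,\qquad H=CL\sqrt R.$$

If $a\ge4H$, take $p=\lfloor a/(2H)\rfloor$ to get $V\ge Hp^d/2\ge ca^d/H^{d-1}$. If $a<4H$, the same bound follows from $V\ge a$. Together with $V\ge a$, this proves the lemma. □

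From now on $z$ denotes a column of $Z$. Let $a_z$ be the least integer power $2^i$, $i\ge0$, exceeding the diameter of its support. Thus $a_z\le N$.

**Lemma 6.** A dyadic cube $Q\subset\Omega$ of side $a$ meets the supports of at most

$$k_a=C\omega\min(a,L\sqrt R)^{d-1}$$

columns with $a_z\ge a$.

Proof: For $a\le8$ the bound $\omega a^d$ suffices. Otherwise put $a'=a/16$. The support of such a column is connected and has diameter at least $a/2$. It therefore contains a node of $Q$ and a second node at distance exactly $3a'$ from the first. One of these two nodes is farther than $a'$ from the pole.

By Lemma 5, $U_z$ has at least $ca^d/\min(a,L\sqrt R)^{d-1}$ nodes within distance $a/4$ of $Q$. This region has at most $(2a)^d$ nodes, and each lies in at most $\omega$ sets $U_z$. □

### 4.3. Applying $ZZ^T$ by Short Messages.

A *message program* proceeds in rounds. A message $\alpha$ goes from a node $x_\alpha$ to a node $y_\alpha$, possibly the same one. Its value is a fixed linear combination of $b(x_\alpha)$ and the messages received at $x_\alpha$ in earlier rounds. At the end, each node outputs a fixed linear combination of its entry of $b$ and the messages it has received.

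The vector $\psi$ of message values satisfies $\psi=E_0b+K\psi$, and the output is $D_0b+F_0\psi$. The program thus applies the matrix

$$B_1=D_0+F_0(I-K)^{-1}E_0. \tag{4.5}$$

To avoid congestion we choose intermediate nodes at random, an idea of Valiant and Brebner [17].

**Lemma 7.** For each integer $1\le q\le N$ there is a message program with at most $CL^4q$ rounds such that:

(i) $B_1$ is symmetric and $\frac34A^{-1}\preceq B_1\preceq A^{-1}$.

(ii) Each round has an integer $1\le\ell\le2N$ such that its messages have length at most $\ell$, and at most $W=C\omega(1+(L\mu)^{d-1}/q^d)$ of them start in any cube of side $\ell$.

(iii) The norms of $E_0$, $F_0$, $K$ and $(I-K)^{-1}$ are at most $(NR)^C$.

Proof: We first compute all the products $z^Tr$ for a vector $r$ held at the nodes. For each column choose $\xi_z$ uniformly in $[0,1)^d$, independently. For a dyadic cube $Q$ with side $a$ and lowest corner $o_Q$, put $P(z,Q)=o_Q+a\xi_z$.

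There is one phase for each $a=1,2,4,\dots,N$. At its start, for every $z$ with $a_z\ge a$ and every dyadic $Q$ of side $a$ meeting its support, the partial sum $\sum_{x\in Q}z(x)r(x)$ is held at the node $\lfloor P(z,Q)\rfloor$. For $a=1$ this needs no communication.

During the phase the partial sum travels to $\lfloor P(z,Q')\rfloor$, where sums for the same $z$ are added. If $a_z>a$, then $Q'$ is the parent of $Q$. If $a_z=a$, the support meets at most $2^d$ mutually adjacent cubes of side $a$, and $Q'$ is a fixed one of them. In this case the phase completes $z^Tr$.

The journey takes $q$ rounds and visits the nodes

$$\lfloor(1-i/q)P(z,Q)+(i/q)P(z,Q')\rfloor,\qquad i=0,\dots,q. \tag{4.6}$$

These nodes lie in $\Omega$ and within distance $2a$ of $Q$. Each message has length at most $\ell=\lceil2a/q\rceil$.

Fix $a$, $i$, and a cube of side $\ell$. Before rounding, the point (4.6) is uniform on a cube of side at least $a$. It therefore lands in the fixed cube with probability at most $(\ell/a)^d$. Only partial sums from $O(1)$ cubes $Q$ can land there, so by Lemma 6 the expected number is at most $Ck_a(\ell/a)^d$. For $a\ge q$ this is at most $C\omega(L\mu)^{d-1}/q^d$. For $a<q$ it is at most $C\omega$.

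Different columns contribute independently, and each contributes $O(1)$ partial sums. There are at most $N^C$ choices of $a$, $i$ and a cube meeting $\Omega$. By Chernoff's inequality, some choice of the $\xi_z$ makes all these counts at most $W$.

Now send each total $z^Tr$ back along the same routes to every node in the support of $z$. The same counts apply. Each node can then form its entry of $ZZ^Tr$. Multiplication by $A$ takes one further round, with $\ell=1$.

The program performs $CL^3$ iterations of

$$u^{i+1}=u^i+ZZ^T(b-Au^i),\qquad u^0=0.$$

Each iteration takes at most $CLq$ rounds, and Lemma 4 gives (i). Property (ii) has been shown.

For (iii), note that $\|z\|_A\le1$, so $\|z\|\le N$. Each entry of an iterate is a combination of received messages with coefficients $z(x)$. Thus the entries of $E_0,F_0,K$ are at most $(NR)^C$, as is the number of messages.

An entry of $(I-K)^{-1}$ is the change in one message caused by a unit error in another. Such an error changes the remaining messages of its iteration, and the next iterate, by at most $(NR)^C$. Afterwards the change in the iterate is multiplied by powers of $I-ZZ^TA$, whose $A$-norm is at most $1$. All later messages therefore also change by at most $(NR)^C$. □

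### 4.4. Delivering Messages by Shifted Solves.

**Lemma 8.** Let $1\le\ell\le2N$ be an integer and put $G^{(\ell)}=(I+\ell^2\Delta)^{-1}$. Then

$$0\le G^{(\ell)}_{xy}\le2e^{-|x-y|/(2\ell)}\ \text{ for all }x,y\in\Omega,\qquad G^{(\ell)}_{xy}\ge N^{-C}\ \text{ if }|x-y|\le\ell.$$

Proof: The matrix is the inverse of an M-matrix, so it is nonnegative. The upper bound is Lemma 2 for $\Delta+\ell^{-2}I$, with $\eta=1/\ell$, in a coordinate where $|x-y|$ is attained.

For the lower bound, choose a cube $Q\subset\Omega$ of side $p=\min(\ell+1,N)$ containing $x$ and $y$. Let $\Delta_Q$ be its Dirichlet Laplacian. By the maximum principle,

$$G^{(\ell)}_{xy}\ge\ell^{-2}\int_0^\infty e^{-\theta/\ell^2}(e^{-\theta\Delta_Q})_{xy}\,d\theta,$$

and the integrand is nonnegative.

The sine formulas for $\Delta_Q$ give $\lambda_1\le C/p^2$ and $\lambda_2-\lambda_1\ge c/p^2$. The positive unit eigenvector $\varphi$ has entries at least $p^{-C}$. Moreover,

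$$(e^{-\theta\Delta_Q})_{xy}\ge e^{-\theta\lambda_1}\varphi(x)\varphi(y)-e^{-\theta\lambda_2}.$$

On an interval of length one starting at a suitable $\theta=Cp^2\log p$, the second term is at most half the first. Since $p\le2\ell$, the integrand is at least $p^{-C}$ there. □

**Theorem 3.** There is a constant $C_0$ such that the following holds with $\Gamma=C_0L^{2d+7}$. For all weights in $[1,R]$ and each integer $1\le q\le N$, there is a recurrence consisting only of shifted solves, with

$$t\le\Gamma q,\qquad m\le\Gamma\max\{q,(\mu/q)^{d-1}\},\qquad\sigma\le(NR)^{C_0}.$$

Its matrix $B$ is symmetric positive definite and satisfies $\kappa(BA)\le2$ and $\|I-BA\|_A\le1/2$.

Proof: Take the program of Lemma 7, and let $\gamma=C_4L$ for a large constant $C_4$. In a round with parameter $\ell$, say that two messages conflict if their starting nodes are within distance $\gamma\ell$. A message conflicts with at most $C\gamma^dW$ others. Greedy coloring divides the round into at most $C\gamma^dW$ groups without conflicts. Make each round a stage and each group a step, with $G_k=G^{(\ell)}$.

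Let $S$ place the value of each message $\alpha$ at node $x_\alpha$ in the right-hand side of its step $k$. Let $T$ read the result of that step at $y_\alpha$ and divide by $(G_k)_{y_\alpha x_\alpha}$. Then

$$TGS=I+X, \tag{4.7}$$

where $X$ contains the interference between distinct messages of the same group. For two such messages, $|y_\alpha-x_\beta|\ge(\gamma-1)\ell$, and a group has at most $n$ messages. Lemma 8 gives

$$\|S\|\le1,\qquad\|T\|\le N^C,\qquad\|X\|\le N^Ce^{-\gamma/2}.$$

Define a recurrence by

$$E=SE_0,\qquad D=SKT,\qquad F=F_0T,$$

with $D_0$ as in (4.5). All blocks are diagonal, because a node combines only values held at that node. By (4.7), this recurrence applies

$$B_2=D_0+F_0(I+X)\big(I-K(I+X)\big)^{-1}E_0. \tag{4.8}$$

Choose $C_4$ so that $\|X\|$ is a sufficiently small power of $1/(NR)$. By Lemma 7(iii), the inverse in (4.8) then has norm at most $(NR)^C$, and

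$$\|A^{1/2}(B_2-B_1)A^{1/2}\|\le1/8.$$

The matrices $D,E,F$ have norm at most $(NR)^C$. So does

$$(I-DG)^{-1}=I+S\big(I-K(I+X)\big)^{-1}KTG.$$

It remains to restore symmetry. Since $G$ is symmetric,

$$B_2^T=D_0+E^TG(I-D^TG)^{-1}F^T.$$

This is a recurrence with the stages reversed. Its matrices obey the same kind of bounds, because $(I-D^TG)^{-1}=I+D^T(I-DG)^{-T}G$. Run both recurrences in parallel to obtain $B=(B_2+B_2^T)/2$.

The eigenvalues of $BA$ lie in $[5/8,9/8]$, which gives the last assertions. Also $\|B\|\ge1/(8dR)$, so $\sigma\le(NR)^C$. Finally, there are at most $CL^4q$ stages, and the number of steps is at most

$$CL^4q\cdot L^dW\le CL^{2d+7}\max\{q,(\mu/q)^{d-1}\}.\qquad\square$$

### 4.5. The Optimal Condition Number.

Call a recurrence *stable* if $\sigma\le(NR)^{C_0}$. Any larger fixed exponent would change only the constants below. Define

$$\mathcal K(m,t)=\sup_A\ \inf_B\ \kappa(BA).$$

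The supremum is over all weights in $[1,R]$. The infimum is over the symmetric positive definite matrices given by stable recurrences with at most $m$ steps and at most $t$ stages.

**Theorem 4.** For all $R\ge1$, the least $m\ge1$ with $\mathcal K(m,m)\le2$ satisfies

$$c\,(\mu/L)^{1-1/d}\le m\le2\Gamma\mu^{1-1/d}.$$

Moreover, for all integers $m,t$ with $\Gamma\le t\le m$ and $CLtm^{1/(d-1)}\le N$,

$$\frac{cR}{L^2\,t^2m^{2/(d-1)}}\le\mathcal K(m,t)\le2+\frac{8\Gamma^4R}{t^2m^{2/(d-1)}}.$$

Proof: For the first upper bound, take $q=\lceil\mu^{1-1/d}\rceil$ in Theorem 3. If $1\le m<c(\mu/L)^{1-1/d}$, then Theorem 2 applies with $t=m$ and $\Lambda\le\mu/2$. It gives $\mathcal K(m,m)\ge4$. The second lower bound is also Theorem 2(a).

For the second upper bound, put

$$q=\lfloor t/\Gamma\rfloor,\qquad R'=\min\{R,\ q^2(m/\Gamma)^{2/(d-1)}\}.$$

Let $A'$ have weights $\min(\rho_e,R')$, so that $A'\preceq A\preceq(R/R')A'$. Theorem 3, applied to $A'$ with contrast $R'$, gives a stable recurrence with at most $t$ stages and $m$ steps. It satisfies $\kappa(BA)\le2R/R'$. Now use $q\ge t/(2\Gamma)$. □

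### 4.6. Recurrences without a Stability Requirement.

The stability assumption in the lower bound cannot be dropped.

**Theorem 5.** For all weights in $[1,R]$, there is a recurrence with at most $CL^8$ shifted solves whose matrix $B$ is symmetric positive definite and satisfies $\kappa(BA)\le2$. No bound on its stability constant is asserted.

Proof: In Lemma 7, replace the journey (4.6) by $d$ rounds, each of which moves one coordinate to its final value. Every message now runs along a segment of a grid line. Its other $d-1$ coordinates are independent, and each takes any given value with probability at most $1/a$. The expected number of segments through a given node in a given round is therefore at most $Ck_a/a^{d-1}\le C\omega$. As before, we can make all the actual counts at most $C\omega$.

Intervals on a line can be colored with as many colors as their maximum overlap. Each round therefore splits into at most $C\omega$ groups of node-disjoint segments with a common direction. The same holds for multiplication by $A$. There are at most $CL^4$ rounds, and hence at most $CL^8$ groups.

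Consider one group, directed, say, toward increasing $x_1$. For its step use $G_k=s(\Delta+sI)^{-1}$. By the Neumann series, $(G_k)_{xy}$ is asymptotic to a positive multiple of $s^{-\|x-y\|_1}$ as $s\to\infty$. Modify $S$ to multiply message $\alpha$ by $s^{-(1-1/N)x_{\alpha,1}}$, and modify $T$ to undo this factor. The entry $X_{\alpha\beta}$ in (4.7) then has the order of $s$ raised to the power

$$-\frac{x_{\alpha,1}-x_{\beta,1}}N+\big(y_{\alpha,1}-x_{\beta,1}-\|y_\alpha-x_\beta\|_1\big).$$

If $\beta$ precedes $\alpha$ on the same line, the parenthesis is zero and the first term is negative. For every other $\beta\ne\alpha$ in the group, the parenthesis is at most $-1$ and the first term is less than $1$. Hence $X\to0$ as $s\to\infty$, and $B_2\to B_1$ by (4.8). Take $s$ large and symmetrize as in Theorem 3. □

## 5. Conclusions.

For arbitrary coefficients, the question raised in [7] has an answer that is sharp up to logarithms within the class (1.1). No stable combination of a bounded number of scalings and fast solves gives a small condition number for every medium. Yet the familiar $\sqrt R$ is not the limit. For $R\le N^2$, the worst-case number of solves is $R^{1/4}$ in two dimensions and $R^{1/3}$ in three, up to powers of $\log(NR)$.

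The construction is not proposed as a practical solver. Its scalings are obtained from resolvents of $A$, which cost more to compute than one solution. Its bound improves on $\sqrt R$ only when $R$ exceeds a sufficiently large power of $\log N$. We have not determined whether the dependence on $N$ can be removed, or whether the shifts can be avoided. The lower bound concerns condition numbers and linear recurrences, and it does not address gains from eigenvalue clustering in the conjugate gradient method.

## References:

[1] J. M. Combes and L. Thomas, "Asymptotic Behaviour of Eigenfunctions for Multiparticle Schrödinger Operators," *Comm. Math. Phys. 34,* 251-270, 1973.

[2] P. Concus and G. H. Golub, "Use of Fast Direct Methods for the Efficient Numerical Solution of Nonseparable Elliptic Equations," *SIAM J. Numer. Anal. 10,* 1103-1120, 1973.

[3] D. J. Eyre and G. W. Milton, "A Fast Numerical Scheme for Computing the Response of Composites Using Grid Refinement," *Eur. Phys. J. Appl. Phys. 6,* 41-47, 1999.

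[4] T. Gergelits, K.-A. Mardal, B. F. Nielsen, and Z. Strakoš, "Laplacian Preconditioning of Elliptic PDEs: Localization of the Eigenvalues of the Discretized Operator," *SIAM J. Numer. Anal. 57,* 1369-1394, 2019.

[5] Y. Gorb, D. Kurzanova, and Y. Kuznetsov, "A Robust Preconditioner for High-Contrast Problems," arXiv:1801.01578, 2018.

[6] A. Greenbaum, "Diagonal Scalings of the Laplacian as Preconditioners for Other Elliptic Differential Operators," *SIAM J. Matrix Anal. Appl. 13,* 826-846, 1992.

[7] A. Greenbaum and G. H. Rodrigue, "Optimal Preconditioners of a Given Sparsity Pattern," Technical Report 431, Courant Institute, New York University, 1989.

[8] Y. T. Lee, R. Peng, and D. A. Spielman, "Sparsified Cholesky Solvers for SDD Linear Systems," arXiv:1506.08204, 2015.

[9] P. Li and J. Wang, "Counting Dimensions of L-Harmonic Functions," *Ann. of Math. 152,* 645-658, 2000.

[10] R. Miller and Q. F. Stout, "Data Movement Techniques for the Pyramid Computer," *SIAM J. Comput. 16,* 38-60, 1987.

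[11] H. Moulinec and P. Suquet, "A Numerical Method for Computing the Overall Response of Nonlinear Composites with Complex Microstructure," *Comput. Methods Appl. Mech. Engrg. 157,* 69-94, 1998.

[12] U. Rüde, "Conjugate Gradient Methods are Not Efficient: Experimental Study of the Locality Limitation," arXiv:2601.10322, 2026.

[13] A. Schild, S. Rao, and N. Srivastava, "Localization of Electrical Flows," arXiv:1708.01632, 2017.

[14] D. A. Spielman and N. Srivastava, "Graph Sparsification by Effective Resistances," *SIAM J. Comput. 40,* 1913-1926, 2011.

[15] M. Tsuji, *Potential Theory in Modern Function Theory,* Maruzen, Tokyo, 1959.

[16] J. A. Tropp, "User-Friendly Tail Bounds for Sums of Random Matrices," *Found. Comput. Math. 12,* 389-434, 2012.

[17] L. G. Valiant and G. J. Brebner, "Universal Schemes for Parallel Communication," *Proc. 13th ACM Symposium on Theory of Computing,* 263-277, 1981.

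[18] J. Zeman, J. Vondřejc, J. Novák, and I. Marek, "Accelerating a FFT-Based Solver for Numerical Homogenization of Periodic Media by Conjugate Gradients," *J. Comput. Phys. 229,* 8065-8071, 2010.
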